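\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bM}{\mathbf{M}}

\begin{document}
\title{MUSIC: A Short Convergence Proof for the Inexact and Exact Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MUSIC is a distributed gradient scheme of Wu, Liao, Ding and Xiao in which agents take several local steps between combinations. Their main theorem says that its bias-corrected version converges linearly to an explicit neighborhood of the optimum. We give a short proof with the same constants. If the error is small relative to the disagreement between agents, we compare with the uncorrected iteration. Otherwise we compare with the network mean, from which the corrections cancel. The bound holds at every agent. For a common initial point, which the original argument uses implicitly, it gives the stated inequality exactly. For unequal initial points the initial error is replaced by its maximum over the agents, and an example shows that the unmodified inequality can fail.
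\end{abstract}

\section{Introduction and Motivation}

\IEEEPARstart{N}{etworked} agents can minimize a sum of private objectives by alternating gradient steps with neighborhood averaging \cite{nedic,sayed}. Since averaging costs communication, it is natural to average only once every $E$ steps. The Multi-Updates SIngle-Combination (MUSIC) framework \cite{music} does this for adapt-then-combine diffusion, giving \emph{inexact MUSIC}, and for exact diffusion \cite{ed}, giving \emph{exact MUSIC}. The main result, \cite[Theorem 2]{music}, bounds the error of exact MUSIC by a geometrically decaying term plus local drift and bias, minus a gain due to the correction.

The argument in \cite{music} follows the neighborhood average of each agent. It uses a perturbed descent inequality, two deviation estimates, and a coupled recurrence whose analysis is deferred to a supplement. Two of its steps are not valid in general. It equates every estimate with its neighborhood average at combination times, which on a connected network means exact consensus. It also obtains the correction gain by deleting a nonpositive cross term from a lower bound. Following the worst agent and the mean of the whole network avoids both steps and most of the computation.

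\subsection{Related Work}

\textbf{Inexact methods.} Larsson and Michelusi \cite{larsson} analyze decentralized gradient descent and diffusion, including local updates, as compositions of contractions. Hendrickx and Rabbat \cite{hendrickx} prove stability by finding a ball that gradient steps leave invariant. We use both viewpoints. Our one-step inequality \eqref{step} is the estimate behind the constant-step SGD bound of Loizou \emph{et al.} \cite[Corollary 3.3]{loizou}, and Theorem \ref{th1} is that bound with a maximum over agents in place of an expectation.

\textbf{Exact methods.} Exact diffusion is due to Yuan \emph{et al.} \cite{ed}, and the cancellation of corrections in the network mean is a familiar feature of such methods. Alghunaim \cite{led} and Guo \emph{et al.} \cite{guo} analyze other bias-corrected schemes with local steps. We know of no other proof of \cite[Theorem 2]{music}.

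\textbf{Multiple updates structure.} Bounding the error of the mean through the variance across agents is standard for local gradient methods \cite{stich,li,khaled}. Malinovsky \emph{et al.} \cite{malinovsky} treat such methods as fixed-point iterations. Lemma \ref{lem3} is a short estimate of this kind.

\subsection{Contributions and organization}

\begin{itemize}
\item One induction proves the theorem for inexact MUSIC, without its drift term and without assuming bounded gradients or bounded disagreement.
\item A two-case argument proves the theorem for exact MUSIC, including the negative correction term. The case split and the estimates of Lemma \ref{lem2}(ii)--(iii) are the new ingredients. No lemma of \cite{music} is used.
\item We show why the initial point matters, and we bound the steady-state error without supposing that the agents reach consensus.
\end{itemize}

Section \ref{II} states the problem. Sections \ref{III} and \ref{IV} treat the inexact and exact methods, and Section \ref{V} concludes.

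\subsection{Notations}

Subscripts on vectors denote agents and superscripts denote time. A stacked vector $\bx\in\mathbb{R}^{Np}$ has blocks $\bx_1,\dots,\bx_N\in\mathbb{R}^p$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\bx\|_\infty=\max_i\|\bx_i\|$. Averaging the blocks with a stochastic matrix does not increase $\|\cdot\|_\infty$.

\section{Preliminaries}\label{II}

The agents seek
\[
\bx^*=\arg\min_{\bx\in\mathbb{R}^p}\sum_{i=1}^N f_i(\bx).
\]
They communicate through a nonnegative, symmetric, doubly stochastic matrix $\bW=[w_{ij}]$. Let $f_i^*=\min f_i$, and let $\tau$ satisfy $f_i(\bx^*)-f_i^*\le\tau$ for all $i$. A run has $T$ steps, with combination times $\mathcal I_E=\{kE:0\le k\le\lfloor T/E\rfloor\}$. The last such time not after $t$ is $t^0=E\lfloor t/E\rfloor$.

Both algorithms commute with translations, so \emph{in all proofs we take $\bx^*=\mathbf 0$}.

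\section{Inexact MUSIC}\label{III}

\textbf{Algorithm description.} Let $\phi_i(\bx)=\bx-\alpha\nabla f_i(\bx)$, and let $\Phi$ apply $\phi_i$ to block $i$. Inexact MUSIC is
\begin{equation}\label{inexact}
\bx^{t+1}=\begin{cases}
\Phi(\bx^t)&\text{if }t+1\notin\mathcal I_E,\\
(\bW\otimes\bI_p)\,\Phi(\bx^t)&\text{if }t+1\in\mathcal I_E.
\end{cases}
\end{equation}

\subsection{Convergence analysis}

\subsubsection{Assumptions and additional notations}
The first two assumptions are in force throughout.

\begin{assumption}\label{a1}
Each $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i$ is $L$-smooth.
\end{assumption}

We always take $0<\alpha\le\frac1{2L}$, and we set
\[
a=\mu\alpha\le\tfrac12,\qquad q=1-a,\qquad S_t=\sum_{u=0}^{t-1}q^u\le\frac1a,\qquad R=\max_j\|\bx_j^0-\bx^*\|.
\]

\subsubsection{Key lemma}
We need two known properties of a gradient step.

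\begin{lemma}\label{lem1}\textbf{(One gradient step)}
For all $\bx,\by\in\mathbb{R}^p$,
\begin{align}
\|\phi_i(\bx)-\phi_i(\by)\|&\le q\|\bx-\by\|,\label{lip}\\
\|\phi_i(\bx)-\bx^*\|^2&\le q\|\bx-\bx^*\|^2+2\alpha\tau.\label{step}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{lip} is the textbook fact that a gradient step on a $\mu$-strongly convex, $L$-smooth function is $(1-\mu\alpha)$-Lipschitz when $\alpha\le2/(\mu+L)$; see \cite[Eq.~(28)]{larsson}. For \eqref{step}, expand the square and use $\langle\nabla f_i(\bx),\bx\rangle\ge f_i(\bx)-f_i(\mathbf 0)+\frac\mu2\|\bx\|^2$ and $\|\nabla f_i(\bx)\|^2\le2L(f_i(\bx)-f_i^*)$. This gives
\[
\|\phi_i(\bx)\|^2\le q\|\bx\|^2+2\alpha\big(f_i(\mathbf 0)-f_i^*\big)-2\alpha(1-\alpha L)\big(f_i(\bx)-f_i^*\big)\le q\|\bx\|^2+2\alpha\tau.\qedhere
\]
\end{proof}

\begin{theorem}\label{th1}
Under Assumptions \ref{a1} and \ref{a2}, inexact MUSIC satisfies, for all $i$ and $t$,
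\begin{equation}\label{rho}
\|\bx_i^t-\bx^*\|^2\le\rho_t^2,\qquad\text{where}\quad\rho_t=\sqrt{q^tR^2+2\alpha\tau S_t}.
\end{equation}
\end{theorem}

\begin{proof}
Averaging does not increase $\|\cdot\|_\infty$, so \eqref{step} gives $\|\bx^{t+1}\|_\infty^2\le q\|\bx^t\|_\infty^2+2\alpha\tau$. Iterate.
\end{proof}

\begin{remark}
By convexity, \eqref{rho} also holds for any weighted average of the agents. The remainder in \cite[Theorem 1]{music} is $2\alpha\tau S_{kE}$ plus nonnegative terms for drift and disagreement. For a common initial point that theorem therefore follows, with steady-state error at most $2\tau/\mu$ for every $E$.
\end{remark}

\section{Exact MUSIC}\label{IV}

Put $\overline{\bW}=(\bW+\bI_N)/2=[\overline w_{ij}]$ and $\bZ=\overline{\bW}\otimes\bI_p$. Let $\bP_t=\bZ$ if $t+1\in\mathcal I_E$, and $\bP_t=\bI$ otherwise. Exact MUSIC with gain $\beta\in[0,1]$ starts from $\bv^0=\bx^0$ and runs
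\begin{equation}\label{exact}
\bv^{t+1}=\Phi(\bx^t),\qquad
\bx^{t+1}=\bP_t\big(\bv^{t+1}+\beta\bc^{t^0}\big),\qquad
\text{where}\quad\bc^{t^0}=\bx^{t^0}-\bv^{t^0}.
\end{equation}
A bar denotes averaging with the weights of this algorithm, as in the proofs of \cite[Lemmas 4 and 5]{music}. Thus $\overline{\bx}=\bZ\bx$ and $\overline{\bc}=\bZ\bc$.

\subsection{Convergence analysis of exact MUSIC}

We first recall the remaining hypotheses and constants of \cite{music}.

\begin{assumption}\label{a3}
$0\le G_{\min}\le\|\nabla f_i(\bx_i^t)\|\le G_{\max}$ for all $i$ and $0\le t\le T$.\footnote{In \cite{music} this is written for $t\ge1$ and used also at $t=0$. Theorem \ref{th2} holds with either range. Time $0$ matters only for the first local step in Lemma \ref{lem3}, when $E\ge2$. There $\bx_i^1=\phi_i(\bx_i^0)$, so smoothness gives $\|\nabla f_i(\bx_i^0)\|\le G_{\max}/(1-\alpha L)\le2G_{\max}$, and that step still has length at most $2\sqrt\Gamma$.}
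\end{assumption}
\begin{assumption}\label{a4}
$\|\bx_i^{t}-\bx_j^{t}\|\le\varepsilon$ for all $i,j$ and $t\in\mathcal I_E$.
\end{assumption}

Let $\Theta$ be any upper bound on the numbers $\|\bc_i^t\|$, $t\in\mathcal I_E$. One choice is $2G_{\max}/\mu$, because strong convexity and \eqref{lip} place $\bx_i^t$ and $\bv_i^t$ within $G_{\max}/\mu$ of the minimizer of $f_i$. Let $\theta\ge0$ be any lower bound on those $\|\overline{\bc}_i^t\|$, $t\in\mathcal I_E$, that are nonzero, with $\theta=0$ if all vanish. Set
\[
\Gamma=\alpha^2G_{\max}^2+\Theta^2+\frac{\alpha G_{\max}^2}{\mu}-\frac{\alpha G_{\min}^2}{L}-\mu\alpha\beta^2\theta^2.
\]
Since $\theta\le\Theta$ and $\mu\le L$,
\begin{equation}\label{Gamma}
\Gamma\ge\alpha^2G_{\max}^2+q\Theta^2.
\end{equation}
Finally, let $\nu=\sqrt{1-2\alpha\mu L/(\mu+L)}$ and $\sigma=\|\bZ-\bI\|$. As $\|\bZ\|=1$, the condition on $E$ and $\beta$ in \cite[Theorem 2]{music} rearranges to
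\begin{equation}\label{cond}
\beta\le(1-\nu^E)\Big(1-\frac{\beta\nu\sigma}{1-\nu}\Big).
\end{equation}

\begin{lemma}\label{lem2}\textbf{(Bias corrections)}
Under Assumptions \ref{a1}--\ref{a4}:
\begin{itemize}
\item[(i)] $\sum_i\bc_i^t=\mathbf 0$ for $t\in\mathcal I_E$;
\item[(ii)] $\theta\le\varepsilon/2$;
\item[(iii)] if \eqref{cond} holds, then $\|\beta\bP_t\bc^{t^0}\|_\infty\le ab$ for $t<T$, where $b=\varepsilon/3$ if $E=1$ and $b=E\sqrt\Gamma$ if $E\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
At a combination time $t>0$ we have $\bx^t=\bZ\bv^t+\beta\overline{\bc}^{t-E}$. Hence
\begin{equation}\label{rec}
\overline{\bc}^t=(\bZ-\bI)\bx^t+\beta\overline{\bc}^{t-E},\qquad\overline{\bc}^0=\mathbf 0.
\end{equation}
Since $\bZ$ preserves the sum of the blocks, (i) follows by induction.

Block $i$ of $(\bZ-\bI)\bx^t$ is $\sum_{j\ne i}\overline w_{ij}(\bx_j^t-\bx_i^t)$. Its norm is at most $\omega\varepsilon$, where $\omega=\max_i(1-\overline w_{ii})\le\frac12$. Applying \eqref{rec} at the first time that $\overline{\bc}^t\ne\mathbf 0$ gives (ii).

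For (iii), note that $\mu/L\ge2a$ gives $\nu^2\ge1/(1+2a)$, and $a\le\frac12$ gives $q\ge1/(1+2a)$. So both $\nu$ and $\sqrt q$ are at least $1/(1+a)$.

If $E\ge2$, then \eqref{cond} gives $\beta\le E(1-\nu)\le Ea/(1+a)$, and \eqref{Gamma} gives $\Theta\le(1+a)\sqrt\Gamma$. Thus $\beta\Theta\le ab$.

If $E=1$, then \eqref{cond} reads $\beta\nu(1+\sigma)\le(1-\nu)(1-\beta)$, so
\begin{equation}\label{beta}
\beta(1+\sigma)\le a(1-\beta).
\end{equation}
The number $\omega$ is a diagonal entry of $\bI-\bZ$, so $\omega\le\sigma$ and $3\omega\le1+\sigma$. Now \eqref{rec} gives $\beta\|\overline{\bc}^t\|_\infty\le\beta\omega\varepsilon/(1-\beta)\le a\varepsilon/3$.
\end{proof}

Next consider the network mean $\mm^t=\frac1N\sum_i\bx_i^t$. Define
\[
d_u=\varepsilon+4(u\bmod E)\sqrt\Gamma,\qquad H_t=\sum_{u=0}^{t-1}q^{t-1-u}d_u^2.
\]

\begin{lemma}\label{lem3}\textbf{(Network mean)}
Under Assumptions \ref{a1}--\ref{a4}, for $t\le T$,
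\[
\|\mm^t-\bx^*\|^2\le q^{2t}R^2+\tfrac12q^2H_t.
\]
\end{lemma}

\begin{proof}
A step without combination moves an agent by at most $\alpha G_{\max}+\Theta\le\sqrt{3\Gamma}\le2\sqrt\Gamma$, by Cauchy--Schwarz, \eqref{Gamma} and $q\ge\frac12$. Hence $\|\bx_i^t-\bx_j^t\|\le d_t$ for all $i,j$.

Optimality gives $\sum_i\phi_i(\mathbf 0)=\mathbf 0$. With Lemma \ref{lem2}(i), this yields $\mm^{t+1}=\frac1N\sum_i\big(\phi_i(\bx_i^t)-\phi_i(\mathbf 0)\big)$. By convexity and \eqref{lip},
\[
\|\mm^{t+1}\|^2\le\frac{q^2}N\sum_i\|\bx_i^t\|^2
=q^2\Big(\|\mm^t\|^2+\frac1{2N^2}\sum_{i,j}\|\bx_i^t-\bx_j^t\|^2\Big)
\le q^2\Big(\|\mm^t\|^2+\frac{d_t^2}2\Big).
\]
Iterate, using $\|\mm^0\|\le R$ and $q^{2(t-u)}\le q^2q^{t-1-u}$ for $u<t$.
\end{proof}

We can now prove the main theorem. It allows any $\gamma\ge0$, and so covers the value $\gamma=\alpha(1-2L\alpha)/\pi$, with parameter $0<\pi<1/L$, used in \cite{music}.

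\begin{theorem}\label{th2}
Let Assumptions \ref{a1}--\ref{a4}, $\alpha\le\frac1{2L}$ and \eqref{cond} hold. For $k=1,\dots,\lfloor T/E\rfloor$ and every $i$, exact MUSIC satisfies
\begin{equation}\label{main}
\|\overline{\bx}_i^{kE}-\bx^*\|^2\le\max_j\|\bx_j^{kE}-\bx^*\|^2\le(1-\mu\alpha)^{kE}R^2+D_3,
\end{equation}
where $\zeta_s=(4s\sqrt\Gamma+\varepsilon)^2+4\gamma s^2\Gamma+2\alpha\tau$ and
\begin{equation}\label{D3}
D_3=\frac{1-(1-\mu\alpha)^{kE}}{1-(1-\mu\alpha)^E}\sum_{s=0}^{E-1}(\zeta_{E-1-s}-\theta^2)(1-\mu\alpha)^s
\le\frac{\zeta_{E-1}-\theta^2}{\mu\alpha}.
\end{equation}
For a common initial point, $R=\|\overline{\bx}_i^0-\bx^*\|$ and \eqref{main} is the bound of \cite[Theorem 2]{music}.
\end{theorem}

\begin{proof}
The first inequality in \eqref{main} is convexity. Put $t=kE$ and $X=\|\bx^t\|_\infty$. Expanding the geometric factor gives
\[
D_3=\sum_{u=0}^{t-1}q^{t-1-u}(\zeta_{u\bmod E}-\theta^2).
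\]
This implies the inequality in \eqref{D3}, since $\theta^2\le\zeta_0\le\dots\le\zeta_{E-1}$.

Within each round the weights $q^{t-1-u}$ increase with $u$, so the weighted mean of $u\bmod E$ is at least $(E-1)/2$. Therefore $H_t\ge\big(\varepsilon^2+4(E-1)\varepsilon\sqrt\Gamma\big)S_t$. Together with Lemma \ref{lem2}(ii), this gives
\[
D_3-2\alpha\tau S_t\ \ge\ H_t-\tfrac14\varepsilon^2S_t\ \ge\ \max\{2\varepsilon bS_t,\ \tfrac12H_t\},
\]
where we used $\frac34\ge\frac23$ for $E=1$ and $4(E-1)\ge2E$ for $E\ge2$. It remains to show that
\begin{equation}\label{goal}
X^2\le\rho_t^2+\max\{2\varepsilon bS_t,\ \tfrac12H_t\}.
\end{equation}

Let $\widehat{\bx}^u$ be inexact MUSIC with weights $\overline{\bW}$, started at $\bx^0$. If $t=1$, then $\bx^1=\widehat{\bx}^1$ because $\bc^0=\mathbf 0$, and Theorem \ref{th1} gives \eqref{goal}. Assume $t\ge2$. By \eqref{lip} and Lemma \ref{lem2}(iii),
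\begin{equation}\label{compare}
\|\bx^{u+1}-\widehat{\bx}^{u+1}\|_\infty\le q\|\bx^u-\widehat{\bx}^u\|_\infty+ab,
\qquad\text{and so}\qquad X\le\rho_t+abS_t
\end{equation}
by Theorem \ref{th1}.

\emph{Case 1: $aX\le\varepsilon$.} By \eqref{compare},
\[
X^2-\rho_t^2\le2X(X-\rho_t)\le2XabS_t\le2\varepsilon bS_t.
\]

\emph{Case 2: $aX>\varepsilon$.} Every agent is within $\varepsilon$ of the mean, so $\|\mm^t\|\ge X-\varepsilon\ge qX$. Lemma \ref{lem3} and $2t-2\ge t$ give
\[
X^2\le q^{2t-2}R^2+\tfrac12H_t\le\rho_t^2+\tfrac12H_t.\qedhere
\]
\end{proof}

\subsection{Discussion}

Nothing in this subsection is needed for the proofs above.

\subsubsection{Role of the initial point}
A common initial point is implicit in \cite{music}. Its deviation lemmas use $\bx_j^0=\overline{\bx}_j^0$, which on a connected network forces equal initial points, and its experiments start all agents at zero.

Without this convention, $R$ cannot be replaced by $\|\overline{\bx}_i^0-\bx^*\|$. Take $N=2$, $p=1$, $f_1(x)=f_2(x)=x^2/2$, all $w_{ij}=\frac12$, $E=1$, $\beta=0$, $\alpha=0.01$ and $\bx^0=(19,21)$. The hypotheses hold with $\mu=L=1$, $\tau=0$ and $\varepsilon=2$, so $D_3\le4$ at $k=1$. However,
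\[
|\overline x_1^1|^2=(0.99\cdot19.75)^2>382,\qquad
q|\overline x_1^0|^2+4=0.99\cdot19.5^2+4<381.
\]
This run is also inexact MUSIC with weights $\overline{\bW}$, so the same remark applies to \cite[Theorem 1]{music}.

\subsubsection{Asymptotic error bound}
The limiting order given in \cite[Theorem 2]{music} is $\mathcal O(B)$, where
\[
B=\frac{(E-1)^2\Gamma(16+4\gamma)+2\alpha\tau-\theta^2}{\mu\alpha}.
\]
It is obtained there by setting $\varepsilon=0$, and the same substitution turns the right side of \eqref{D3} into $B$. With a fixed step size, however, the disagreement need not vanish. The following bound does not require it to.

\begin{corollary}
Let the hypotheses of Theorem \ref{th2} hold with $T=\infty$, and put $X_\infty=\limsup_k\max_j\|\bx_j^{kE}-\bx^*\|$. If $E\ge2$, then $X_\infty^2\le2B$. If $E=1$, then $X_\infty^2\le18\tau/\mu$. If moreover $\|\overline{\bc}_i^t\|\ge\theta$ for all $i$ and all large $t$, as the proof in \cite{music} supposes, then $X_\infty^2\le12B$.
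\end{corollary}

\begin{proof}
Let $r=\sqrt{2\tau/\mu}$. By \eqref{compare}, $X_\infty\le r+b$. If $E\ge2$, then $\theta^2\le2\Gamma$ gives $B\ge r^2+14(E-1)^2\Gamma\ge r^2+b^2$, so $X_\infty^2\le2B$.

Let $E=1$. The upper limit of the disagreement is at most $2X_\infty<\infty$. On taking upper limits in \eqref{rec} and \eqref{compare}, we may thus replace $\varepsilon$ by $2X_\infty$. This gives $X_\infty\le r+\frac23X_\infty$, that is, $X_\infty^2\le9r^2$.

For the last claim it suffices to show $\theta^2\le\alpha\tau/2$, since then $B\ge\frac34r^2$. Define $\bz^0=\mathbf 0$ and $\bz^t=\beta\bz^{t-1}+\bv^t+\beta\bc^{t-1}$. Then $\bx^t=\bZ(\bz^t-\beta\bz^{t-1})$, and $\bc^t=(\bZ-\bI)\bz^t$ by induction. The spectrum of $\bZ$ lies in $[0,1]$, so $\bM=\bZ(\bI-\bZ)$ satisfies $\bM\succeq4\bM^2\succeq0$. Also $\beta\le\frac12$ by \eqref{beta}. Cauchy--Schwarz for the form defined by $\bM$ gives
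\[
-\sum_{t=1}^K\langle\bx^t,\bc^t\rangle
=\sum_{t=1}^K\langle\bz^t-\beta\bz^{t-1},\bM\bz^t\rangle
\ge(1-\beta)\sum_{t=1}^K\langle\bz^t,\bM\bz^t\rangle
\ge2\sum_{t=1}^K\|\overline{\bc}^t\|^2.
\]
On the other hand, $\bv^t=\bx^t-\bc^t$ and \eqref{step} give
\[
\|\bx^t\|^2-2\langle\bx^t,\bc^t\rangle\le\|\bv^t\|^2\le\|\bx^{t-1}\|^2+2\alpha\tau N.
\]
Summing over $t$ yields $4\sum_{t=1}^K\|\overline{\bc}^t\|^2\le\|\bx^0\|^2+2\alpha\tau NK$. Divide by $4NK$ and let $K\to\infty$.
\end{proof}

\subsubsection{Choices of $E$ and $\beta$}
Condition \eqref{cond} excludes $\beta=1$, a value used in the experiments of \cite{music}. Lemma \ref{lem3} does not need that condition. Under Assumptions \ref{a1}--\ref{a4}, it gives for every $E$ and every $\beta\in[0,1]$
\[
\|\bx_i^{kE}-\bx^*\|^2\le2\|\mm^{kE}-\bx^*\|^2+2\varepsilon^2
\le2q^{2kE}R^2+2\varepsilon^2+\frac{\big(\varepsilon+4(E-1)\sqrt\Gamma\big)^2}{\mu\alpha}.
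\]

\section{Conclusion and future work}\label{V}

Both convergence theorems for MUSIC follow from two standard properties of a gradient step. The inexact method needs only a maximum over the agents. The exact method is controlled by the inexact one when the error is small, and by the network mean when it is large. As in \cite{music}, the constants $\varepsilon$, $G_{\max}$ and $\Theta$ depend on the trajectory, and convergence is to a neighborhood of the optimum. A natural next step is to determine, in terms of $\mu$, $L$ and $\bW$ alone, which pairs $(\alpha,E)$ give convergence to the optimum itself when $\beta=1$.

\end{document}
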